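# Polynomial Speed-ups of Subtraction-Free Inference Require Repeated Patterns on Connected Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structured inference evaluates each repeated fragment of a Bayesian network once and reuses the result. We ask whether there is any other way to profit from shared tables. Consider a family of connected networks of bounded degree, with $N$ variables of domain size $d$. We prove that it has subtraction-free arithmetic circuits of size $N^{1-\Omega(1)}d^{O(1)}$ for all $d$ if and only if it can be evaluated with $N^{1-\Omega(1)}$ distinct patterns of bounded width. The proof needs no complexity assumption, and gives a lower bound for each individual network. We then consider networks of bounded degree in which each variable has at most one child, which include hidden Markov models. For these, the non-uniform Strong Exponential Time Hypothesis extends the equivalence to arbitrary Boolean circuits. If they also have height $N^{o(1)}$, the least number of patterns determines the exponent of $N$ itself, up to a factor $d^{O(1)}$. All lower bounds need $d$ to grow with $N$, although polylogarithmic growth can suffice.

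*Keywords:* Probabilistic Relational Models; structured inference; pattern mining; arithmetic circuits; lower bounds.

## 1. Introduction

Large Bayesian networks are often assembled from a few classes, whose instances share their probability tables [2, 3]. Torti, Gonzales and Wuillemin [1] proposed to mine such a network for repeated combinations of instances, and to eliminate the inner variables of each combination only once. They proved that choosing the best combinations is NP-hard. In their experiments, the gain vanished when the network had little repetition.

This observation could reflect a weakness of the method or a limit on inference itself. Take a hidden Markov model whose $N$ binary observations form a de Bruijn sequence. No stretch of $\log_2N$ observations occurs twice, so pattern reuse saves only a logarithmic factor. Yet the likelihood depends on just $O(d^2)$ parameters, which may be far fewer than $N$. An arithmetic circuit [4] can share individual table entries, condition on variables, and use different elimination orders for different values. Could it evaluate this likelihood in $N^{0.99}d^{O(1)}$ operations?

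We show that, without subtraction, it cannot. More generally, for connected networks of bounded degree, subtraction-free circuits save a power of $N$ only when patterns do, and suitable patterns can then be found in polynomial time. For chains and in-trees of bounded degree, the same conclusion holds for all Boolean circuits, under the non-uniform Strong Exponential Time Hypothesis (SETH). In both cases, the circuit may be designed for one particular network with unlimited preprocessing.

Earlier work on repetition mostly gives upper bounds. Lifshits et al. [5] accelerate hidden Markov models by compressing the observations. Small grammars can be approximated for strings and trees [6, 7], and have been computed heuristically for graphs [8]. Fine-grained lower bounds for Viterbi decoding [9] and for compressed strings [10] construct hard inputs, and do not bound the cost of a prescribed network. Lower bounds for a prescribed structure are known in terms of treewidth, conditionally [11] and for monotone circuits [12, 13]. They concern the exponent of $d$, whereas the benefit of shared tables lies in the exponent of $N$.

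The closest result known to us is due to Chatterjee and Hrubeš [14]. They bound from below the size of homogeneous non-commutative circuits for a word by counting its distinct subwords. Such circuits manipulate whole matrices along a chain. Ours have access to individual entries, and our networks may have loops.

Our first proof combines the exchange of parse subtrees [15, 12] with the argument behind the sunflower lemma [16] and a count of connected sets with few neighbours [17]. The second adapts the enumeration of assignments used in reductions from satisfiability [18]. Here, hashing makes the fragments of the given network enumerate the assignments.

Section 2 introduces the model, and Section 3 formalizes structured inference. Section 4 gives the subtraction-free lower bound, and Section 5 treats Boolean circuits. Section 6 concludes. The proofs are collected in Section 7.

## 2. Description of the Model

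**Definition 1 (System).** A *system* is a directed acyclic graph on a set $V$ of $N\ge2$ variables, with the following data.

- Each variable $v$ has a *class* $\mathrm{cl}(v)$ and an ordered list of distinct parents. The length of this list depends only on the class.
- The *scope* $\mathrm{sc}(v)$ is the list formed by $v$ followed by its parents. The pair $(\mathrm{cl}(v),\mathrm{sc}(v))$ is an *instance*, and $v$ is its *head*.

The moral graph $G$ joins two variables when they share a scope. Connectivity, degree and treewidth always refer to $G$.

All variables have domain $\{0,\dots,d-1\}$. Each class $c$ has one nonnegative table $\theta_c$, and the task is to evaluate

$$Z_d=\sum_{x\in\{0,\dots,d-1\}^V}\ \prod_{v\in V}\theta_{\mathrm{cl}(v)}\big(x_{\mathrm{sc}(v)}\big).$$

The evidence is fixed and absorbed into the tables, so $Z_d$ is its probability. As in [1], instances with different evidence count as different classes. Every nonnegative table is proportional to a conditional probability table times the likelihood of an observed Boolean child. We therefore treat the table entries as free inputs.

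**Definition 2 (Subtraction-free circuit).** A *subtraction-free circuit* for $Z_d$ computes this polynomial from table entries and positive real constants, using binary additions and multiplications. Its *size* is its number of operations.

## 3. Structured Inference

The following definitions are a hierarchical form of the dynamic classes and substitutions of [1].

**Definition 3 (Pattern).** A *pattern* is a pair $(F,U)$, where $F$ is a set of instances and $U$ is a set of variables that occur in scopes of $F$ and in no other scope. The variables of $U$ are *inner*, and the other variables occurring in $F$ are *outer*. Two patterns are *isomorphic* if a bijection between their variables maps inner variables onto inner variables and instances onto instances, preserving classes and ordered scopes.

The table of a pattern is the product of the tables of its instances, summed over its inner variables. Isomorphic patterns have the same table, up to the order of the arguments.

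**Definition 4 (Plan).** A *plan* is a rooted tree of patterns such that:

- the leaves are the $N$ instances, with no inner variables;
- a node with two children carries the union of their patterns;
- a node with one child turns some outer variables of that child into inner ones;
- all variables are inner at the root.

Its *size* is the number of isomorphism types among its patterns. Its *width* is the maximum, over its nodes, of the number of variables that are outer in at least one child.

Each instance is used once, which is Rule 1 of [1]. Computing one table per type turns a plan of size $g$ and width $w$ into a subtraction-free circuit of size $O(gd^w)$.

A *piece* is a nonempty connected set $U$ of variables. Its pattern is $(F(U),U)$, where $F(U)$ consists of the instances whose scope meets $U$. The outer variables are the neighbours of $U$. Two pieces are isomorphic when their patterns are.

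**Proposition 1.** *Consider a connected system of degree at most $\Delta$ and treewidth at most $k$.*

1. *For every integer $m\ge1$, there is a set $X_m$ of at most $(2k+2)N/m$ variables such that each component of $G-X_m$ has at most $m$ variables and at most $2k+2$ neighbours.*
2. *Suppose that the components of $G-X$ have at most $m$ variables, have at most $b$ neighbours, where $b\ge2$, and fall into $D$ isomorphism types. Then there is a plan of width at most $(k+1)b$ and size at most $c_0(Dm+|X|+1)$, where the integer $c_0$ depends only on $\Delta$.*

*For fixed $\Delta$ and $k$, both constructions take polynomial time.*

This suggests a simple discovery procedure.

**Algorithm 1: Pattern discovery by separators.**

```
Input: a connected system of degree ≤ Δ and treewidth ≤ k
Output: a plan of width ≤ 2(k+1)²
1 foreach m ∈ {1, …, N} do
2     compute X_m
3     sort the components of G − X_m into isomorphism types
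4     build the plan of Proposition 1
5 return the smallest plan built
```

## 4. The Limit of Subtraction-Free Inference

Variable elimination performs $O(N)$ table operations, so a plan of size $g$ saves a factor of about $N/g$. Our main result bounds the saving of every subtraction-free circuit in terms of the saving found by Algorithm 1.

**Theorem 1.** *For all $\Delta$ and $k$, there is a constant $C$ with the following property. Consider a connected system of degree at most $\Delta$ and treewidth at most $k$. Let $g$ be the size of the plan returned by Algorithm 1, and let $\sigma=\max\{1,N/g\}$. For every $d\ge2$, every subtraction-free circuit for $Z_d$ has size at least*

$$\frac{N}{(2t\sigma)^{Ct}},\qquad\text{where } t=\left\lceil\frac{\log N}{\log d}\right\rceil .$$

When $d\ge N^\delta$ for a fixed $\delta>0$, the bound is $\Omega(N/\sigma^{O(1)})$. When $\sigma$ is polylogarithmic, for each $\varepsilon>0$ some polylogarithmic domain size gives the bound $\Omega(N^{1-\varepsilon})$.

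The latter case covers the example of the introduction. There, any plan of bounded width contains $\Omega(N/\log N)$ disjoint patterns that each include $\log_2N$ consecutive observations. These patterns are pairwise non-isomorphic, so $\sigma=O(\log N)$.

The idea of the proof is as follows. If Algorithm 1 saves little, many small regions of the network contain pieces that are rare. To each region we associate a monomial of $Z_d$ that describes its structure. If two such monomials are split in the same way by the same gate, the circuit also produces a mixture of them. That mixture must describe an actual part of the network, in which rare pieces from both regions lie close together. This can happen for few pairs of regions, so each gate serves few regions.

The resulting characterization needs no assumption on treewidth.

**Theorem 2.** *For a family of connected systems of bounded degree, the following are equivalent.*

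1. *There are constants $\varepsilon,C>0$ such that, for every system in the family and every $d\ge2$, $Z_d$ has a subtraction-free circuit of size at most $CN^{1-\varepsilon}d^C$.*
2. *There are constants $\varepsilon',C',w>0$ such that every system in the family has a plan of width at most $w$ and size at most $C'N^{1-\varepsilon'}$.*

*When they hold, the treewidth is bounded, and Algorithm 1 finds plans satisfying the second statement for suitable constants.*

## 5. Arbitrary Circuits on Chains and Trees

An *in-tree* is a connected system in which each variable has at most one child. Hidden Markov models and fault trees without shared events are examples. The *height* is the largest number of variables on a directed path.

For in-trees, we can bound the cost of an easier task. The *positivity problem* asks whether $Z_d>0$, given tables with entries in $\{0,1\}$. Any multiplicative approximation of $Z_d$, or of the probability of the most probable explanation, solves it. A plan solves it with a monotone Boolean circuit of size $O(gd^w)$. Boolean gates have fan-in at most two.

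We use the following non-uniform form of SETH [19].

**Hypothesis 1.** *For every $\varepsilon>0$, there is an integer $a$ such that, for all sufficiently large $r$, no Boolean circuit of size $2^{(1-\varepsilon)r}$ decides the satisfiability of $a$-CNF formulas on $r$ variables.*

**Theorem 3.** *Fix $\Delta$ and $0<\varepsilon<1$. There are constants $c,C>0$ with the following properties. Consider an in-tree of degree at most $\Delta$ and height $h$. Let $g$ be the least size of a plan of width at most $2(\Delta+1)^2$, and let $\mu=\min\{h,\lceil N/g\rceil\}$.*

1. *If $d\ge C\mu^4g^\varepsilon$, every monotone Boolean circuit for the positivity problem has size at least $c(g/\mu)^{1-\varepsilon}$.*
2. *Under Hypothesis 1, if $d\ge(2\mu\log_2N)^C$, every Boolean circuit for the positivity problem has size at least $c(g/\mu)^{1-\varepsilon}$.*

If $h=N^{o(1)}$, these lower bounds are $g^{1-\varepsilon}/N^{o(1)}$, against the upper bound $O(gd^w)$. So the best plan determines the exponent of $N$, up to the factor $d^w$. For arbitrary height, we obtain the analogue of Theorem 2.

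**Corollary 1.** *Assume Hypothesis 1. A family of in-trees of bounded degree has Boolean circuits of size $O(N^{1-\varepsilon}d^C)$ for the positivity problem, for some $\varepsilon,C>0$ and all $d\ge2$, if and only if it has plans of bounded width and size $O(N^{1-\varepsilon'})$ for some $\varepsilon'>0$.*

## 6. Conclusion

On connected networks of bounded degree, the repetition sought in [1] is necessary as well as sufficient for subtraction-free inference to save a power of $N$. On in-trees of bounded degree, under non-uniform SETH, the same holds for arbitrary Boolean circuits.

Three limitations remain. Theorem 1 relates the two savings only polynomially, and becomes trivial when $\sigma$ is a large power of $N$. Our bounds say nothing for a fixed domain size, such as $d=2$. Finally, we do not know whether Corollary 1 extends to networks with loops.

## 7. Appendix: proofs

**Proof of Proposition 1.**

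*1. The separator.* We use the standard closure under lowest common ancestors (see, e.g., [20]). Root a tree decomposition of width $k$, and assign each variable to the highest bag containing it.

Process the bags from the leaves upwards. Select a bag when more than $m$ unclaimed variables are assigned to its subtree, and let it claim them. At most $N/m$ bags are selected. Closing the selection under lowest common ancestors at most doubles this number. Let $X_m$ be the union of the resulting bags.

After these bags are deleted, each remaining subtree has at most $m$ assigned variables and is adjacent to at most two deleted bags. Each component of $G-X_m$ lies in one such subtree, and its neighbours lie in those two bags.

*2. The plan.* Suppose that the scopes of $p$ tables fit in the bags of a tree decomposition. Variable elimination along that decomposition combines them with $O(p)$ products and summations. Each operation involves only the variables of one bag, together with any variables that we choose to keep.

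A scope is a clique, so it meets at most one component $U$ of $G-X$. Hence the sets $F(U)$ are disjoint. Each has at most $(\Delta+1)m$ instances. For one component of each type, eliminate $U$ while keeping its neighbours, and copy this subplan to the other components of that type. This produces $O(\Delta Dm)$ types, with width at most $k+1+b\le(k+1)b$.

There remain at most $(\Delta+1)|X|+1$ tables: one per component, and one per instance whose scope lies in $X$. Contract each component to a vertex. The resulting minor of $G$ has treewidth at most $k$. In a tree decomposition of it, replace each contracted vertex by its neighbours. The new bags have size at most $(k+1)b$ and accommodate all remaining tables, so variable elimination completes the plan.

Tree decompositions of bounded width [21] and isomorphisms of labelled structures of bounded degree [22] can be computed in polynomial time. ∎

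### Two lemmas

The first lemma is a crude form of a bound of Fomin and Villanger [17].

**Lemma 1.** *At most $(s+1)^{b+1}$ pieces contain a given variable and have at most $s$ variables and at most $b$ neighbours.*

*Proof.* Order the variables, and grow the piece from the given one. At each step, record whether the first unexamined neighbour of the current set belongs to the piece. The record determines the piece. It has at most $b$ negative answers, and hence at most $b+1$ runs of positive answers, each of length between $0$ and $s-1$. ∎

A *parse tree* of a circuit is obtained by unfolding it from the output, keeping both inputs of each product and one input of each sum. Since nothing cancels, the monomials of $Z_d$ are exactly those produced by parse trees.

For an assignment $x$, choose a parse tree of the monomial $\prod_v\theta_{\mathrm{cl}(v)}(x_{\mathrm{sc}(v)})$. Match its non-constant leaves bijectively with instances that contribute the same entries. A node of the tree then *splits* the instances into those below it and the others. We write $A$ and $B$ for these two sets, and also for the corresponding products of entries.

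A value *occurs* in a monomial if it is an argument of one of its entries. It occurs *as a head* if it is the first argument. Each variable is the head of exactly one instance, which gives the following fact.

> (H) In the monomial of an assignment $y$, the number of occurrences of a value as a head equals the number of variables that take this value under $y$.

**Lemma 2.** *Suppose that nodes carrying the same gate split the monomials of $x$ and $x'$ into $(A,B)$ and $(A',B')$. Then $AB'$ and $A'B$ are monomials of $Z_d$. Moreover, if a value $j$ is taken by exactly one variable under $x$, and occurs in both $A$ and $B$, then some variable takes the value $j$ under $x'$.*

*Proof.* Exchanging the two subtrees gives parse trees of $AB'$ and $A'B$.

Suppose that the head occurrence of $j$ is in $A$. Since $j$ occurs in $A'B$, (H) shows that it occurs there as a head. That occurrence is not in $B$, so it is in $A'$. The other case is symmetric. ∎

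### Proof of Theorem 1

Implicit constants depend only on $\Delta$ and $k$. Put

$$b=2k+2,\qquad m=\lfloor c_0(b+3)\sigma\rfloor+1,\qquad K=4t,\qquad M=12K\Delta b\,m^2 .$$

Since $M\le(2t\sigma)^{O(1)}$, it suffices to prove a lower bound of $N/M^{O(K)}$.

This bound is trivial if $N\le M$. It is also trivial if $d<64M^4$, because $N\le d^t$. So assume that $N>M$ and $d\ge64M^4$.

**1. Many components are rare.**

Call a piece *small* if it has at most $m$ variables and at most $b$ neighbours. By Lemma 1, there are at most $N(m+1)^{b+1}$ small pieces. Put $f=m^2(m+1)^{b+1}$, and call a small piece *rare* if at most $f$ pieces of the system are isomorphic to it. The small pieces that are not rare have at most $N/m^2$ types.

Call the components of $G-X_m$ *blocks*. Suppose that at most $N/m^2$ blocks are rare. Then the blocks have at most $2N/m^2$ types, and Proposition 1 gives

$$g\le c_0\Big(\frac{2N}{m}+\frac{bN}{m}+1\Big)\le\frac{c_0(b+3)N}{m}<\frac N\sigma\le g .$$

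This is impossible, so more than $N/m^2$ blocks are rare.

**2. Many regions contain many rare blocks.**

Call the components of $G-X_M$ *regions*. A region is *rich* if it contains at least $3K$ rare blocks.

Since $N>M$, the set $X_M$ is nonempty. By connectivity, there are at most $\Delta|X_M|\le\Delta bN/M$ regions. At most $|X_M|\le bN/M$ blocks meet $X_M$, and each other block lies in a region. The number of rare blocks not contained in a rich region is therefore at most

$$\frac{bN}{M}+\frac{3K\Delta bN}{M}\le\frac{N}{2m^2}.$$

A region contains at most $M$ blocks, so there are at least $N/(2m^2M)$ rich regions.

**3. Each rich region chooses a gate.**

For a rich region $W$, let $W^+$ consist of $W$ and its neighbours. This set is connected and has at most $2M$ variables. Choose an assignment $x_W$ that gives distinct nonzero values to the variables of $W^+$, and the value $0$ to all others. We call these nonzero values the *values of $W$*.

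If the choices are uniform and independent, two given regions share at least $K$ values with probability at most

$$(2M)^K\Big(\frac{2M}{d-1}\Big)^K\le\Big(\frac{8M^2}{d}\Big)^K\le d^{-K/2}\le N^{-2}.$$

We can thus fix the assignments so that any two rich regions share fewer than $K$ values.

Select $3K$ rare blocks in $W$. For each of them, mark one instance whose head lies in the block. In a parse tree for $x_W$, descend from the root, always to a child with the most marked leaves, and stop at the first node with at most $2K$ of them. The split $(A_W,B_W)$ at this node has at least $K$ marked instances on each side. In particular, the node carries an operation gate. We say that $W$ *chooses* this gate.

By step 2, it remains to show that each gate is chosen by at most $M^{O(K)}$ regions.

**4. Making the splits compatible.**

For a rich region $W$, we use the following notation.

- $\alpha_W$ and $\beta_W$ are the sets of nonzero values that occur in $A_W$ and $B_W$, and $\partial_W=\alpha_W\cap\beta_W$.
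- The *side* of a value of $W$ is $A$ or $B$, according to where its unique head occurrence lies.
- $\Gamma^A_W$ is the graph on $\alpha_W$ that joins two values when they occur in a common entry of $A_W$. The graph $\Gamma^B_W$ on $\beta_W$ is defined likewise.

The union of the two graphs is isomorphic to $G[W^+]$, so it is connected.

Fix a gate, and set aside one region $W_0$ that chooses it. For every other region $W$ choosing it, Lemma 2 shows that $\partial_W$ consists of values of $W_0$. Hence $|\partial_W|<K$. Sort these regions according to:

- the set $\partial_W$;
- the sides of its values;
- the partition of $\partial_W$ induced by the components of $\Gamma^B_W$.

There are at most $(2M+1)^K2^KK^K=M^{O(K)}$ possibilities. It thus suffices to bound the size of one resulting family $\mathcal A$. Write $\partial$ for its common set $\partial_W$.

View each region as its set of pairs (value, side). For a set $J$ of such pairs, let $\mathcal A_J$ consist of the members of $\mathcal A$ that contain $J$. Start with $J=\emptyset$. While $|\mathcal A_J|\ge2$ and some pair outside $J$ belongs to more than $|\mathcal A_J|/(8M)$ members of $\mathcal A_J$, add that pair to $J$. Two regions share fewer than $K$ values, so at most $K$ pairs are added. At the end,

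$$|\mathcal A|\le(8M)^K|\mathcal A_J| .$$

If $|\mathcal A_J|\le1$, we are done. Otherwise fix $W\in\mathcal A_J$. Call $W'\in\mathcal A_J$ *compatible* if every value that it shares with $W$ appears in $J$. Since $W$ has at most $2M$ values and there are two sides, at most $4M|\mathcal A_J|/(8M)$ members are incompatible. So at least half are compatible.

We finish by showing that only $M^{O(1)}$ regions can be compatible with $W$.

**5. A compatible region gives a connected hybrid.**

Let $W'$ be compatible. By Lemma 2, $A_WB_{W'}$ is the monomial of some assignment $y$. Let $Y$ be the set of variables that are nonzero under $y$.

*5.a. The assignment $y$ is injective on $Y$.* We first check that

$$\alpha_W\cap\beta_{W'}=\partial. \tag{1}$$

The inclusion $\supseteq$ is clear. Conversely, a value $j$ in the intersection is shared by $W$ and $W'$, so it has the same side in both. If that side is $A$, then $j\in\alpha_{W'}\cap\beta_{W'}=\partial$. If it is $B$, then $j\in\alpha_W\cap\beta_W=\partial$.

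A value of $\partial$ has exactly one head occurrence in $A_WB_{W'}$, since its sides in $W$ and $W'$ agree. A value of $\alpha_W\setminus\partial$ has one head occurrence in $A_W$, and by (1) it does not occur in $B_{W'}$. The case of $\beta_{W'}\setminus\partial$ is symmetric.

By (H), $y$ is a bijection from $Y$ onto $\alpha_W\cup\beta_{W'}$. In particular, $|Y|\le4M$.

*5.b. The set $Y$ is connected.* Under this bijection, $G[Y]$ is $\Gamma^A_W\cup\Gamma^B_{W'}$. Any two values of $\alpha_W$ are joined by a path in $\Gamma^A_W\cup\Gamma^B_W$. Each maximal stretch of that path in $\Gamma^B_W$ joins two values of $\partial$. It can be replaced by a path in $\Gamma^B_{W'}$, because the two graphs induce the same partition of $\partial$.

Moreover, every component of $\Gamma^B_{W'}$ meets $\partial$, because $\Gamma^A_{W'}\cup\Gamma^B_{W'}$ is connected and $\alpha_{W'}$ is nonempty. So $G[Y]$ is connected.

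*5.c. The set $Y$ has few neighbours.* Each neighbour of $Y$ lies in a scope whose entry under $y$ has both a zero and a nonzero argument. Under $x_W$, a scope with such an entry must contain a neighbour of $W$. So the monomial of $x_W$ has at most $b(\Delta+1)$ such entries, and the same holds for $x_{W'}$. Each has at most $\Delta$ zero arguments. Hence $Y$ has at most $b'=2b\Delta(\Delta+1)$ neighbours.

*5.d. The set $Y$ contains copies of rare blocks of $W$ and of $W'$.* At least $K$ selected blocks of $W$ have their marked instance in $A_W$. Since $|\partial|<K$, one of them, say $U$, has no value in $\partial$.

For each variable of $U$, all instances containing it then lie on the same side of the split. As $U$ is connected, $F(U)\subseteq A_W$. By (1), the values of $U$ do not occur in $B_{W'}$. So the entries of $A_WB_{W'}$ that involve these values are exactly the entries of $F(U)$.

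All arguments of these entries are nonzero, because the neighbours of $U$ lie in $W^+$. By 5.a, matching variables with equal values gives an isomorphism from the piece $U$ to a piece $\tilde U\subseteq Y$.

The symmetric argument gives a rare block $U'\subseteq W'$, with $F(U')\subseteq B_{W'}$, and a piece $\tilde U'\subseteq Y$ isomorphic to it.

**6. Counting the compatible regions.**

The block $U$ can be chosen independently of $W'$. We can then recover $W'$ from four successive choices.

1. The piece $\tilde U$ has at most $f$ possibilities, since $U$ is rare.
2. The piece $Y\supseteq\tilde U$ has at most $(4M+1)^{b'+1}$ possibilities, by Lemma 1.
3. The rare piece $\tilde U'\subseteq Y$ has at most $4M(m+1)^{b+1}$ possibilities, by Lemma 1.
4. The block $U'$, which is isomorphic to $\tilde U'$, has at most $f$ possibilities.

Finally, $W'$ is the region containing $U'$. The product of these bounds is $M^{O(1)}$, as required. ∎

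### Proof of Theorem 2

The second statement implies the first, by evaluating the plan. Assume the first statement.

**1. The treewidth is bounded.**

This step follows the approach of [12]. Let $K>\Delta+1$ be an integer, and consider a system of treewidth at least $3K$. Take $d=N^4$ and a circuit of size $s$. We claim that $s\ge N^K$.

Suppose not. Two random injective assignments share at least $K$ values with probability at most $(N^2/d)^K=N^{-2K}$. Hence there are $s+1$ injective assignments of which any two share fewer than $K$ values.

Take a parse tree for each of them. Call the *boundary* of a node the set of variables that occur in instances on both sides of its split. Give each instance leaf its scope as a bag. Give each other node the union of its boundary and those of its children. This is a tree decomposition of $G$. If all boundaries had fewer than $K$ variables, its width would be less than $3K$.

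So each parse tree has a node with at least $K$ boundary variables. This node is not a leaf, since $K>\Delta+1$. Two of these $s+1$ nodes carry the same gate. By Lemma 2, the two assignments share at least $K$ values, a contradiction.

Thus $N^K\le CN^{1+4C}$. Since $N\ge2$, this bounds $K$, and hence the treewidth.

**2. The plans are small.**

Put $t_0=\lceil2C/\varepsilon\rceil$ and $d=\lceil N^{1/t_0}\rceil$. The assumed circuit has size $O(N^{1-\varepsilon/2})$, and the parameter $t$ of Theorem 1 is at most $t_0$. If $C_1$ is the constant of that theorem, then

$$(2t_0\sigma)^{C_1t_0}=\Omega(N^{\varepsilon/2}).$$

So $\sigma=\Omega(N^{\varepsilon'})$ with $\varepsilon'=\varepsilon/(2C_1t_0)$, and Algorithm 1 returns a plan of size $O(N^{1-\varepsilon'})$. ∎

### Proof of Theorem 3

We may assume that $g/\mu$ exceeds any prescribed constant, by taking $c$ small enough.

Read the in-tree as a term, in which the class of each variable is applied to the terms of its parents. A *cutting rule* is a deterministic bottom-up automaton with state set $Q$, some of whose states are declared *cutting*. Variables that reach a cutting state are *cut*.

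The *pending term* of a variable is its class applied to the pending terms of its uncut parents, with a hole $\square$ in place of each cut parent. The pending terms of the cut variables are the *segments*. If the root is uncut, its pending term is the *remainder*. The segments and the remainder partition the instances. A hole has height $0$.

**1. Some small rule produces many distinct segments.**

We find a rule with $O(\mu)$ states, whose pending terms have height at most $H=O(\mu)$, and which produces $\Omega(g/\mu)$ distinct segments.

*Case $\mu=h$.* Eliminating from the leaves upwards gives a plan with $O(1)$ types per distinct subterm. So for some $j$, there are $\Omega(g/h)$ distinct subterms of height $j$. Let the state be the height, and cut at height $j$. The segments are exactly the subterms of height $j$.

*Case $\mu=\lceil N/g\rceil$.* Put $m=4c_0\mu$. Cut a variable when its pending term has at least $m$ instances or at least two holes. Pending terms then have at most $\Delta m$ instances and at most $\Delta$ holes. These two counts serve as the state.

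At most $N/m$ segments have $m$ or more instances. In the forest of cut variables, every leaf is of this kind, and every cut variable not of this kind is a branching node. So the set $X$ of cut variables has size at most $2N/m$.

Each component of $G-X$ consists of the uncut variables of one segment or of the remainder. It has at most $\Delta+1$ neighbours, and equal segments give isomorphic pieces. The treewidth is at most $\Delta$. If there are $D$ distinct segments, Proposition 1 gives

$$g\le c_0\big((D+1)\Delta m+2N/m+1\big).$$

Since $2c_0N/m\le g/2$, we get $D=\Omega(g/\mu)$.

In both cases, fix an integer $R=\Theta(g/\mu)$ that is at most the number of distinct segments.

**2. Hashing the segments.**

Let $n\ge2$ and $r\ge1$ satisfy $n^r\le R$, and put $q=Hrn$. For each $i\in\{1,\dots,r\}$, define a hash $u_i$ on terms by $u_i(\square)=\square$ and

$$u_i(\tau)=\phi_i\big(\mathrm{height}(\tau),\,c,\,u_i(\tau_1),\dots,u_i(\tau_p)\big)\qquad\text{for }\tau=c(\tau_1,\dots,\tau_p).$$

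Here the $\phi_i$ are independent uniformly random functions with values in $\{1,\dots,q\}$.

Two distinct terms of height at most $j$ collide under $u_i$ with probability at most $j/q$. We prove this by induction on $j$.

- A hole collides with no other term.
- If two terms other than holes have different heights, the hash of the higher one is uniform and independent of the hash of the lower one.
- If they have the same height, their arguments to $\phi_i$ coincide with probability at most $(j-1)/q$. These arguments depend only on the values of $\phi_i$ at smaller heights. When they differ, the hashes coincide with probability $1/q$.

Compose each $u_i$ with an independent random map $\psi_i:\{1,\dots,q\}\to\mathbb Z_n$. This gives each segment $\tau$ a code $\gamma(\tau)\in\mathbb Z_n^r$. Two distinct segments have the same code with probability at most

$$\Big(\frac Hq+\frac1n\Big)^r=\frac{(1+1/r)^r}{n^r}<\frac3{n^r}.$$

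Take $n^r$ distinct segments. The expected number of ordered pairs of them with equal codes, including the diagonal, is less than $4n^r$. Fix hash functions that achieve this bound. By the Cauchy–Schwarz inequality, the codes cover at least a quarter of $\mathbb Z_n^r$.

A random translate of the set of codes misses a given point with probability at most $3/4$. So $O(r\log n)$ suitable translates cover $\mathbb Z_n^r$.

**3. Encoding constraints in the tables.**

Let $a\le r$. Introduce a Boolean input $y_{I,z}$ for each $a$-element set $I\subseteq\{1,\dots,r\}$ and each $z\in\mathbb Z_n^I$. Define

$$\mathrm{Unsat}(y)=\bigwedge_{x\in\mathbb Z_n^r}\ \bigvee_I\ y_{I,x_I}.$$

Fix one of the translation vectors $s$. We let a value of a variable describe four things: a state of the rule, a height, a set $I$, and hashes $(u_i)_{i\in I}$. This is possible whenever

$$d\ge|Q|\,H\,r^aq^a. \tag{2}$$

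Entries involving any surplus value are set to $0$. Call a table entry *consistent* if:

- the state of the head follows from the class and the states of the parents;
- every parent in a non-cutting state has the same set $I$ as the head;
- the height and hashes of the head follow from those of the parents, each parent in a cutting state being read as a hole.

Set inconsistent entries to $0$. Set a consistent entry to $1$ if its head is in a non-cutting state. Otherwise, set it to $y_{I,z}$, where $z_i=\psi_i(u_i)+s_i$. These rules depend only on the class and the values, so they define one table per class.

A consistent assignment is determined by a free choice of one set $I$ for each segment, and one for the remainder if there is any. Hence $Z_d$ is a positive constant times

$$\prod_{\text{segments }\tau}\ \sum_I\ y_{I,(\gamma(\tau)+s)_I}.$$

The translates cover $\mathbb Z_n^r$, so $\mathrm{Unsat}(y)$ is the conjunction of the tests $Z_d>0$ over all chosen $s$. A circuit of size $S$ for the positivity problem thus gives a circuit of size $O((S+1)\,r\log n)$ for $\mathrm{Unsat}$. The construction preserves monotonicity.

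**4. The two lower bounds.**

For the first statement, take $a=2$, $r=\lceil2/\varepsilon\rceil+2$ and $n=\lfloor R^{1/r}\rfloor$. The right-hand side of (2) is $O(\mu^4g^\varepsilon)$.

Dualizing a monotone circuit for $\mathrm{Unsat}$ gives one for $\bigvee_x\bigwedge_Iy_{I,x_I}$. Replace $y_{I,(z,z')}$ by the indicator of the edge $\{z,z'\}$ when $z\ne z'$, and by $0$ otherwise. The resulting circuit detects $r$-cliques in graphs on $n$ vertices. Alon and Boppana [23] proved that, for fixed $r\ge3$, this requires $\Omega(n^r/\log^rn)$ monotone gates. Hence $S=\Omega(R^{1-\varepsilon})$.

For the second statement, take $n=2$ and $r=\lfloor\log_2R\rfloor$. Let $a$ be given by Hypothesis 1 for $\varepsilon/2$. Since $g=O(N)$, the right-hand side of (2) is $(2\mu\log_2N)^{O(1)}$.

Given an $a$-CNF formula, set $y_{I,z}=1$ when $z$ falsifies a clause whose variables lie in $I$. This takes $r^{O(a)}$ gates, and $\mathrm{Unsat}(y)$ holds exactly when the formula is unsatisfiable. Therefore

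$$O\big((S+1)r\big)+r^{O(a)}\ge2^{(1-\varepsilon/2)r},$$

which gives $S=\Omega(R^{1-\varepsilon})$. ∎

### Proof of Corollary 1

Plans give circuits, by evaluation over the Boolean semiring.

Conversely, suppose that circuits of size $O(N^{1-\varepsilon}d^C)$ exist, where we may take $\varepsilon<1$. Let $g$ be as in Theorem 3, and put $\rho=\lceil N/g\rceil\ge\mu$. Apply the second statement of that theorem with $\varepsilon/2$ and the least admissible $d$. Since $g/\mu\ge N/\rho^2$, we obtain

$$(N/\rho^2)^{1-\varepsilon/2}\le N^{1-\varepsilon}(2\rho\log_2N)^{O(1)}.$$

So $\rho=\Omega(N^{\varepsilon'})$ for some $\varepsilon'>0$, and $g=O(N^{1-\varepsilon'})$. ∎
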